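# Towards a Short Proof of Uniqueness for Hierarchical Clustering of Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thomann, Steinwart and Schmid showed that all adapted isomonotone approximations of a finite measure have the same limit forest, and deduced that their axioms determine a unique continuous clustering. We give a short proof under the same assumptions. The idea is to describe the limit without reference to any approximation: its pairs of sibling clusters are the maximal *splits* of the measure. This requires no induction over the forest and no comparison of two sequences. We also derive the existence and uniqueness of the continuous clustering.

## 1 Introduction

The clusters of a density are commonly taken to be the connected components of its level sets (Hartigan, 1975). Thomann, Steinwart and Schmid (2015), henceforth TSS, replaced this convention by axioms that also apply to measures without a density. Certain base measures are declared to form a single cluster. Additivity then fixes the clusters of simple measures, and continuity those of suitable monotone limits. The construction is consistent because the limit forest does not depend on the approximation. This uniqueness theorem is the main result of TSS, and its proof is long.

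This suggests two questions: *Can the limit forest be read off from the measure alone? If so, is it easier to identify the limit than to compare two limits?*

The answer to both is yes. Theorem 10 identifies the limit, and the uniqueness theorem, Theorem 11, follows at once. Apart from elementary facts about forests, the whole argument is in Section 5.2.1. Theorem 12 is the resulting statement about the axioms. We use the definitions of TSS but none of their results.

### 1.1 Related Work

Theorems 11 and 12 are the two theorems of Section 3.4 in TSS, and theirs are the only earlier proofs we know. For uniqueness, their Section 5.2.1 first establishes five auxiliary results, which rest on further lemmas. It then matches two limit forests by induction over the generations. Each step locates an anchor node that may move with the index of the sequence, identifies its children, constructs a bijection between two families of children, and shows that the symmetric differences are null. None of these steps is needed here.

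We keep several ideas of TSS. Playing strict motivation against convergence is their idea, and the partition in Lemma 13(b) and the argument for Lemma 13(c) occur in their lemmas. Theorem 10(b) is a variant of their treatment of roots, and Lemmas 14 and 15 condense their Section 5.2.2. What we add is the notion of a split, Proposition 9, and the maximality argument that replaces the induction. The appendix is also new. It settles a question about null sets that TSS do not address.

Proposition 9 resembles Hartigan consistency, which asks that distinct components of a level set end up in disjoint estimated clusters; see Hartigan (1981) and Eldridge, Belkin and Wang (2015). Arias-Castro and Coda (2025) work with different axioms and likewise identify a limit of cluster trees with an intrinsic object, in their case Hartigan's tree. They treat uniform approximations of continuous densities, which does not cover the present setting.

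### 1.2 Spirit of the Proof

Picture a base measure below $P$ as a slab under the graph of a density. A slab *reaches* a set if it can be widened to cover that set, staying under the graph, without being lowered. Two slabs are *apart* if neither reaches the other.

Suppose two slabs are apart and even lie below $\theta P$ for some $\theta<1$. A good approximation of $P$ rises above them, and a slab reaches every node whose level rises above it. We deduce that the two slabs lie inside two sibling clusters, since otherwise fineness would let one of them reach the other. Conversely, strict motivation says that any two sibling clusters are exhausted by such pairs of slabs. Hence the sibling pairs are the largest pairs of sets that can be exhausted in this way, and this description mentions only $P$.

## 2 Additive Clustering

This section and Sections 3.1 and 3.2 recall the setting of TSS. Let $\Omega$ be a Hausdorff space and $\mathcal B$ a $\sigma$-algebra of *events* containing the Borel sets. Let $\mathcal M$ be the set of finite, non-zero, inner regular measures on $\mathcal B$. The support of $\mu\in\mathcal M$ is its smallest closed set of full measure. We put $\mu|_E:=\mu(\cdot\cap E)$, and write $\mu\le\nu$ if $\mu(E)\le\nu(E)$ for all events $E$. This implies $\operatorname{supp}\mu\subset\operatorname{supp}\nu$.

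For a given $P\in\mathcal M$, two events *overlap* if their intersection has positive $P$-measure, and $E\subset_P E'$ means $P(E\setminus E')=0$.

### 2.1 Clustering Bases

**Definition 1.** A *clustering base* $(\mathcal A,\mathcal Q,\perp)$ consists of a class $\mathcal A$ of non-empty closed sets, a family $\mathcal Q=\{Q_A\}_{A\in\mathcal A}\subset\mathcal M$ of probability measures, and a symmetric relation $\perp$ on $\mathcal B$, called separation, with these properties:

- (a) *Fittedness:* $\operatorname{supp}Q_A=A$.
- (b) *Flatness:* $Q_{A'}|_A=Q_{A'}(A)\,Q_A$ whenever $A\subset A'$ in $\mathcal A$.
- (c) *Reflexivity:* $E\perp E$ implies $E=\emptyset$.
- (d) *Monotonicity:* $E\subset E'$ and $E'\perp E''$ imply $E\perp E''$.
- (e) *Connectedness:* if finitely many pairwise separated closed sets cover $A\in\mathcal A$, then one of them contains $A$.

The base is *stable* if, for every increasing sequence $(A_n)$ in $\mathcal A$ and every event $E$ with $A_n\perp E$ for all $n$, we have $\bigcup_nA_n\perp E$.

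We fix a stable clustering base throughout, and write $\bar{\mathcal A}$ for the class of unions of increasing sequences in $\mathcal A$. Separated events are disjoint by (c) and (d). A *base measure on* $A$ is a positive multiple of $Q_A$. If $\mathfrak a,\mathfrak b$ are base measures on $A\subset B$, flatness gives

$$\mathfrak b|_A=t\,\mathfrak a\quad\text{for some }t\ge0.\tag{1}$$

### 2.2 Forests, Simple Measures, and Additivity

**Definition 2.** A *forest* $F$ is a finite non-empty family of non-empty events, its *nodes*, any two of which are nested or separated. Its maximal nodes are *roots*, and $F$ is a *tree* if it has only one root. Two distinct nodes are *direct siblings* if they have the same strict supersets in $F$. Let $F^\circ$ be the set of nodes that have a direct sibling. The *structure* $s(F)$ consists of $F^\circ$ and the roots, and $F$ is *structured* if $s(F)=F$.

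Any two roots are direct siblings, and direct siblings are disjoint. An *isomorphism* of forests is a bijection that preserves inclusion in both directions. We write $F=_PF'$ if there is an isomorphism $\zeta\colon F\to F'$ with $P(C\triangle\zeta(C))=0$ for all $C\in F$.

**Lemma 3.** *Let $F$ be a forest.*

- (a) *If $C,C'$ are direct siblings, then a node that meets $C$ lies in $C$ or contains $C\cup C'$.*
- (b) *For disjoint nodes $B,B'$ there are direct siblings $C\supset B$ and $C'\supset B'$.*
- (c) *$F$ and $s(F)$ have the same pairs of direct siblings. In particular, $s(F)$ is structured.*

**Definition 4.** A measure is *simple on* a forest $F\subset\mathcal A$ if it is given as $Q=\sum_{A\in F}\mathfrak a_A$, where $\mathfrak a_A$ is a base measure on $A$. The *level* of $B\in F$ is

$$\lambda_Q(B):=\sum_{A\in F,\;A\supset B}\mathfrak a_A|_B .$$

By (1), the level is a base measure on $B$, and clearly $\lambda_Q(B)\le Q$.

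**Axiom 1 (Additive Clustering).** Let $\mathcal Q\subset\mathcal P\subset\mathcal M$. A map $c$ from $\mathcal P$ to structured forests is an *additive clustering* if, for $P,P_1,\dots,P_k\in\mathcal P$, the measures on the left below belong to $\mathcal P$ and satisfy:

- (a) $c(\alpha P)=c(P)$ for $\alpha>0$, and $c(Q_A)=\{A\}$ for $A\in\mathcal A$.
- (b) $c(P_1+\dots+P_k)=c(P_1)\cup\dots\cup c(P_k)$ if the supports of the $P_i$ are pairwise separated.
- (c) $c(\mathfrak a+P)=s(\{A\}\cup c(P))$ if $\mathfrak a$ is a base measure on $A\supset\operatorname{supp}P$.

## 3 Continuous Clustering

We first recall the admissible approximations, then introduce splits, and finally state the two theorems of TSS.

### 3.1 Isomonotone Limits

**Definition 5.** Let $P\in\mathcal M$ and let $Q_n$ be simple on $F_n$. We write $(Q_n,F_n)\uparrow P$, and call the sequence *isomonotone*, if $Q_n(E)\uparrow P(E)$ for every event $E$ and there are isomorphisms $s(F_n)\to s(F_{n+1})$ that send each node to a superset. Following a node $C_1\in s(F_1)$ along these maps gives $C_1\subset C_2\subset\cdots$. The *limit forest* $F_\infty$ consists of the resulting unions $C=\bigcup_nC_n$.

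We keep the notation $C_n$ for the nodes that approximate $C\in F_\infty$.

**Lemma 6.** *Let $(Q_n,F_n)\uparrow P$.*

- (a) *All nodes of $F_n$ and $F_\infty$ have positive $P$-measure, and the union of the nodes of $F_\infty$ has full measure.*
- (b) *$F_\infty\subset\bar{\mathcal A}$ is a structured forest, and $C_n\mapsto C$ is an isomorphism $s(F_n)\to F_\infty$.*
- (c) *For $C,D\in F_\infty$, the relation $C\subset_PD$ implies $C\subset D$.*

By (b) and Lemma 3(c), the pairs of direct siblings of $F_n$ are exactly the pairs $(C_n,C_n')$ with $C,C'$ direct siblings in $F_\infty$.

### 3.2 Subadditivity and Adaptedness

Let $\mathcal Q_P$ be the set of base measures $\mathfrak b\le P$ and $\mathcal A_P$ the set of their supports. For an event $E$ let $\mathcal Q_P(E):=\{\mathfrak b\in\mathcal Q_P: E\subset\operatorname{supp}\mathfrak b\}$.

**Definition 7.** The class $\mathcal A$ is *$P$-subadditive* if, for all $\mathfrak a,\mathfrak a'\in\mathcal Q_P$ with overlapping supports $A,A'$, some $\mathfrak b\in\mathcal Q_P(A\cup A')$ satisfies $\mathfrak b\ge\mathfrak a$ or $\mathfrak b\ge\mathfrak a'$.

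A simple measure $Q$ on $F$ is *$P$-adapted* if all direct siblings $A_1,A_2\in F$ are:

- (a) *grounded:* if they are roots, then $\mathcal Q_P(A_1\cup A_2)=\emptyset$;
- (b) *fine:* for every $\mathfrak b\in\mathcal Q_P(A_1\cup A_2)$ there is $\tilde{\mathfrak b}\ge\mathfrak b$ in $\mathcal Q_P$ whose support contains $A_1$ and all its direct siblings;
- (c) *strictly motivated:* for some $\theta\in(0,1)$, no $\mathfrak b\in\mathcal Q_P(A_1\cup A_2)$ satisfies $\mathfrak b\ge\theta\lambda_Q(A_1)$ or $\mathfrak b\ge\theta\lambda_Q(A_2)$.

A sequence $(Q_n,F_n)\uparrow P$ is *adapted* if every $Q_n$ is $P$-adapted.

### 3.3 Splits

The following notions depend only on $P$ and the clustering base.

**Definition 8.** A base measure $\mathfrak a\in\mathcal Q_P$ *reaches* an event $E$ if some $\mathfrak b\in\mathcal Q_P(E)$ satisfies $\mathfrak b\ge\mathfrak a$. Two members of $\mathcal Q_P$ are *apart* if neither reaches the support of the other. They are *strictly apart* if, in addition, both are $\le\theta P$ for some $\theta<1$.

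A pair of events $(U,U')$ is a *split* of $P$ if there are strictly apart pairs $\mathfrak a_m,\mathfrak a_m'$ with $\operatorname{supp}\mathfrak a_m\uparrow U$ and $\operatorname{supp}\mathfrak a_m'\uparrow U'$.

We compare pairs componentwise by $\subset_P$. A split is *maximal* if every split above it agrees with it up to null sets. The next result is the key step.

**Proposition 9.** *Let $\mathcal A$ be $P$-subadditive and $(Q_n,F_n)\uparrow P$ adapted. If $\mathfrak a,\mathfrak a'\in\mathcal Q_P$ are strictly apart and have supports $A,A'$, then there are direct siblings $C,C'\in F_\infty$ with $A\subset_PC$ and $A'\subset_PC'$.*

Call $\mathcal A_P$ *directed* if any two of its members lie in a common member.

**Theorem 10.** *Let $\mathcal A$ be $P$-subadditive and $(Q_n,F_n)\uparrow P$ adapted.*

- (a) *Up to $P$-null sets, the pairs of direct siblings of $F_\infty$ are exactly the maximal splits of $P$.*
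- (b) *$F_\infty$ is a tree if and only if $\mathcal A_P$ is directed.*

### 3.4 Uniqueness and Existence

**Theorem 11 (TSS).** *Let $(\mathcal A,\mathcal Q,\perp)$ be a stable clustering base, let $P\in\mathcal M$, and let $\mathcal A$ be $P$-subadditive. Any two adapted sequences $(Q_n,F_n)\uparrow P$ and $(Q_n',F_n')\uparrow P$ satisfy $F_\infty=_PF_\infty'$.*

**Axiom 2 (Continuous Clustering).** An additive clustering $c$ on $\mathcal P$ is *continuous* if $c(P)=_PF_\infty$ for every $P\in\mathcal P$ and every adapted sequence $(Q_n,F_n)\uparrow P$.

Let $\mathcal P_{\mathcal A}$ be the set of all $P\in\mathcal M$ for which $\mathcal A$ is $P$-subadditive and an adapted sequence exists.

**Theorem 12 (TSS).** *For every stable clustering base there is a continuous clustering $c_{\mathcal A}$ on $\mathcal P_{\mathcal A}$ with nodes in $\bar{\mathcal A}$. Every continuous clustering $c$ satisfies $c(P)=_Pc_{\mathcal A}(P)$ for all $P\in\mathcal P_{\mathcal A}$ in its domain.*

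## 4 Examples

Let $\mathcal A$ consist of the compact intervals of positive length, with uniform distributions, and let $\perp$ be disjointness. Subadditivity always holds: put the smaller of the two heights on the union of the two intervals.

Let $P$ have density $1+|x|$ on $[-1,1]$. A member of $\mathcal Q_P$ of height at most $1$ reaches all of $[-1,1]$. A higher one lives on one side of $0$, and two of these are apart exactly if they live on opposite sides. Taking height $1+\frac1{2m}$ on $\pm[\frac1m,1]$ shows that $([-1,0),(0,1])$ is a split. Up to order and null sets it is therefore the only maximal one. Since $\mathcal A_P$ is directed, every adapted sequence has

$$F_\infty=_P\{[-1,1],\,[-1,0),\,(0,1]\}.$$

The density $|x|$ has the same splits, but now $\mathcal A_P$ is not directed and the node $[-1,1]$ disappears. Thus both parts of Theorem 10 are needed.

## 5 Proofs

### 5.1 Proofs for Section 2

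**Proof of Lemma 3.** *(a).* The node is comparable with $C$, and a strict superset of $C$ in $F$ also contains $C'$.

*(b).* The nodes containing $B$ form a chain. Let $C$ be the largest of them that does not contain $B'$, and define $C'$ symmetrically. Then $C\ne C'$, and the strict supersets of either are exactly the nodes containing $B\cup B'$.

*(c).* Direct siblings of $F$ belong to $s(F)$ and remain direct siblings there. Conversely, by (b), direct siblings $B,B'$ of $s(F)$ lie in direct siblings $C,C'$ of $F$. These are disjoint nodes of $s(F)$, so (a), applied in $s(F)$, gives $C=B$ and $C'=B'$. ∎

### 5.2 Proofs for Section 3

**Proof of Lemma 6.** Every node of $F_n$ has positive $Q_n$-measure, and every $Q_n$ vanishes outside the union of the nodes of $F_\infty$. This gives (a).

Let $(C_n)$ and $(D_n)$ be two sequences as in Definition 5, with unions $C$ and $D$. If $C_1\subset D_1$, then $C\subset D$. If $C_1$ and $D_1$ are incomparable, then $C_n\perp D_n$ for all $n$. Monotonicity gives $C_n\perp D_m$ for all $n,m$, and stability, used twice, gives $C\perp D$.

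Finally, if $C_1\not\subset D_1$, then $C_1$ contains a node $E_1\in s(F_1)$ incomparable with $D_1$. Indeed, take a direct sibling of $D_1$ if $D_1\subsetneq C_1$, and $C_1$ itself otherwise. Hence $P(C\setminus D)\ge P(E)>0$. These three observations prove (b) and (c). ∎

#### 5.2.1 Proof of Theorem 11

**Lemma 13.** *Let $\mathcal A$ be $P$-subadditive, let $\mathfrak a\in\mathcal Q_P$ have support $A$, and let $Q\le P$ be simple on $F$.*

- (a) *If $\mathfrak a$ and $\mathfrak a'$ are apart, then no event reached by $\mathfrak a$ overlaps an event reached by $\mathfrak a'$.*
- (b) *If $E\subset A$ is an event with $Q(E)>\mathfrak a(E)$, then $\mathfrak a$ reaches a node of $F$ that overlaps $E$.*
- (c) *If $Q$ is $P$-adapted and $A$ overlaps two direct siblings $D,D'\in F$, then $\mathfrak a$ reaches $D$ and all its direct siblings.*

**Proof of Lemma 13.** *(a).* Otherwise $\mathfrak a$ and $\mathfrak a'$ have majorants in $\mathcal Q_P$ with overlapping supports. Subadditivity, applied to these majorants, shows that one of $\mathfrak a,\mathfrak a'$ reaches the support of the other.

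*(b).* For $B\in F$ let $E_B$ be the set of points of $E$ for which $B$ is the smallest node containing them. These events are disjoint and cover $E$ up to a $Q$-null set, and $Q(E_B)=\lambda_Q(B)(E_B)$. So $\lambda_Q(B)(E_B)>\mathfrak a(E_B)$ for some $B$. In particular, $B$ overlaps $E$.

Subadditivity now gives $\mathfrak b\in\mathcal Q_P(A\cup B)$ with $\mathfrak b\ge\mathfrak a$ or $\mathfrak b\ge\lambda_Q(B)$. In the second case $\mathfrak b(E_B)>\mathfrak a(E_B)$, so $t>1$ in (1), and again $\mathfrak b\ge\mathfrak a$.

*(c).* Apply subadditivity to $\mathfrak a$ and $\lambda_Q(D)$, and then to the result and $\lambda_Q(D')$. This gives $\mathfrak b\in\mathcal Q_P(D\cup D')$ that majorizes $\mathfrak a$, $\lambda_Q(D)$ or $\lambda_Q(D')$. Strict motivation excludes the last two cases. Now apply fineness to $\mathfrak b$. ∎

**Proof of Proposition 9.** Let $\mathfrak a,\mathfrak a'\le\theta P$ with $\theta<1$. Fix $n$ so large that $Q_n(E)>\theta P(E)$ for every non-null $E$ among the finitely many events

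$$A,\quad A',\quad A\setminus C,\quad A'\setminus C\qquad(C\in F_\infty).$$

Then Lemma 13(b), with $Q=Q_n$, applies to each such $E$. Taking $E=A$ and $E=A'$, we find a node $B\in F_n$ that overlaps $A$ and is reached by $\mathfrak a$, and a node $B'\in F_n$ that overlaps $A'$ and is reached by $\mathfrak a'$. Nodes that meet are nested and hence overlap. So Lemma 13(a) shows that

$$\text{every node of }F_n\text{ reached by }\mathfrak a\text{ is disjoint from }B'.\tag{2}$$

In particular, $B$ and $B'$ are disjoint. By Lemma 3(b) there are direct siblings $C,C'\in F_\infty$ with $B\subset C_n$ and $B'\subset C_n'$.

Suppose that $P(A\setminus C)>0$. Then $\mathfrak a$ reaches a node $\tilde B\in F_n$ that overlaps $A\setminus C$. This node does not lie in $C_n$, and by (2) it does not contain $C_n'$. By Lemma 3(a) it is disjoint from $C_n$, so $F_n$ has direct siblings $D\supset C_n$ and $D'\supset\tilde B$. Both overlap $A$. By Lemma 13(c), $\mathfrak a$ reaches $D$ and all its direct siblings. One of these nodes contains $B'$, namely $C_n'$ if $D=C_n$, and $D$ itself otherwise. This contradicts (2).

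Hence $A\subset_PC$, and by symmetry $A'\subset_PC'$. ∎

**Proof of Theorem 10.** *(a).* We make three observations about the pairs of direct siblings of $F_\infty$.

*Every sibling pair $(C,C')$ is a split.* For each $n$, strict motivation gives $\theta_n\in(0,1)$ such that $\theta_n\lambda_{Q_n}(C_n)$ and $\theta_n\lambda_{Q_n}(C_n')$ are apart. Both are $\le\theta_nP$.

*Every split lies below a sibling pair.* Apply Proposition 9 to each pair $\mathfrak a_m,\mathfrak a_m'$ defining the split. Since $F_\infty$ is finite, one sibling pair occurs for infinitely many $m$. Since the supports increase, this pair lies above the split.

*No sibling pair lies below a different one.* If $(C,C')$ lies below $(D,D')$, then $C\subset D$ and $C'\subset D'$ by Lemma 6(c). As $D$ and $D'$ are disjoint, Lemma 3(a) gives $D=C$ and $D'=C'$.

By the first two observations, every maximal split equals a sibling pair up to null sets. Conversely, a split above a sibling pair is squeezed between two sibling pairs, and these coincide. So every sibling pair is a maximal split.

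*(b).* Let $F_\infty$ be a tree with root $R$, and let $A,A'\in\mathcal A_P$. Since $R$ has full measure, $R_n\in\mathcal A_P$ overlaps both $A$ and $A'$ for large $n$. Two applications of subadditivity give a member of $\mathcal A_P$ containing $A\cup R_n\cup A'$.

If $F_\infty$ is not a tree, take two roots of $F_1$. They belong to $\mathcal A_P$, and by groundedness no member of $\mathcal A_P$ contains both. ∎

**Proof of Theorem 11.** A node of either limit forest has a direct sibling, or else it is the only root and has full measure. By Theorem 10(a) in the first case and 10(b) in the second, it agrees up to a null set with a node of the other forest. By Lemma 6(c), this correspondence is a bijection and preserves inclusion in both directions. ∎

#### 5.2.2 Proof of Theorem 12

It remains to check that adapted sequences can be added.

**Lemma 14.** *Let $P_1,\dots,P_k\in\mathcal P_{\mathcal A}$ have pairwise separated supports $S_i$ and adapted sequences $(Q_n^i,F_n^i)\uparrow P_i$. Then $P:=\sum_iP_i$ belongs to $\mathcal P_{\mathcal A}$ and has an adapted sequence with limit forest $\bigcup_iF_\infty^i$.*

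**Proof of Lemma 14.** By connectedness, the support of any $\mathfrak b\in\mathcal Q_P$ lies in exactly one $S_i$, and then $\mathfrak b\le P|_{S_i}=P_i$. Thus

$$\mathcal Q_P\text{ is the disjoint union of the sets }\mathcal Q_{P_i}.\tag{3}$$

Members with overlapping supports belong to the same $i$, so $\mathcal A$ is $P$-subadditive.

The measure $\sum_iQ_n^i$ is simple on $F_n:=\bigcup_iF_n^i$, and $s(F_n)=\bigcup_is(F_n^i)$. So we have an isomonotone sequence with the stated limit. By (3) and the groundedness of the summands, no member of $\mathcal A_P$ contains two roots of $F_n$. Hence all three conditions of adaptedness hold for roots. Every other family of direct siblings is such a family in one $F_n^i$, with the same levels, and it inherits the conditions by (3). ∎

**Lemma 15.** *Let $P\in\mathcal P_{\mathcal A}$, let $(Q_n,F_n)\uparrow P$ be adapted, and let $\mathfrak a$ be a base measure on $A\supset\operatorname{supp}P$. Then $P^+:=\mathfrak a+P$ belongs to $\mathcal P_{\mathcal A}$ and has an adapted sequence with limit forest $\{A\}\cup F_\infty^\circ=s(\{A\}\cup F_\infty)$.*

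**Proof of Lemma 15.** The *lift* of a base measure $\mathfrak b$ on $B\subset A$ is $\mathfrak b^+:=\mathfrak b+\mathfrak a|_B$. By (1) it is again a base measure on $B$. Lifting preserves $\le$ in both directions, and $\mathfrak b\le P$ holds if and only if $\mathfrak b^+\le P^+$. For the reverse implications, restrict to $B$ and subtract $\mathfrak a|_B$.

If $\mathfrak d\in\mathcal Q_{P^+}$ has support $B$, then $\mathfrak d-\mathfrak a|_B$ is a real multiple of $Q_B$. So $\mathfrak d$ is either $\le\mathfrak a$ or the lift of a member of $\mathcal Q_P$, and not both. In the first case it reaches $A$. Consequently,

$$\text{the pairs that are apart for }P^+\text{ are exactly the lifts of those for }P.\tag{4}$$

For $\mathfrak b\in\mathcal Q_P$ on $B$, the measure $\mathfrak a|_B$ is a multiple of $\mathfrak b$. Therefore

$$P\text{ and }P^+\text{ have the same null sets inside each }B\in\mathcal A_P.\tag{5}$$

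Subadditivity says precisely that base measures which are apart have non-overlapping supports. By (4) and (5) it passes from $P$ to $P^+$.

The measure $\mathfrak a+Q_n$ is simple on the tree $\{A\}\cup F_n$, whose structure is $\{A\}\cup F_n^\circ$. So we have an isomonotone sequence with the stated limit, and groundedness is vacuous. The direct siblings are those of $F_n$, and their levels are lifted. Fineness holds because a member of $\mathcal Q_{P^+}$ is either majorized by $\mathfrak a$, or is a lift, in which case we lift the majorant provided by the fineness of $Q_n$.

Finally, let $\ell_1,\ell_2$ be the levels in $Q_n$ of two direct siblings, and let $\theta\ell_1,\theta\ell_2$ be apart, where $0<\theta<1$. By (1) there is $\theta'<1$ with $(\theta\ell_i)^+\le\theta'\ell_i^+$ for $i=1,2$. The measures $(\theta\ell_i)^+$ are apart by (4), and hence so are the larger measures $\theta'\ell_i^+$. This is strict motivation. ∎

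**Proof of Theorem 12.** We have $Q_A\in\mathcal P_{\mathcal A}$ with limit forest $\{A\}$: the constant sequence is adapted, and $\mathfrak b=Q_A$ witnesses subadditivity. Multiplying $P$ and the $Q_n$ by $\alpha>0$ affects neither the forests nor the conditions of Definition 7.

Assign to each $P\in\mathcal P_{\mathcal A}$ the limit forest of some adapted sequence. By Lemma 6 it is structured and has nodes in $\bar{\mathcal A}$, and by Theorem 11 it satisfies the condition of Axiom 2. By the previous paragraph, Lemmas 14 and 15, and Theorem 11, the set $\mathcal P_{\mathcal A}$ has the required closure properties and the identities of Axiom 1 hold up to null sets. Uniqueness is immediate from Axiom 2.

This proves the theorem in the sense of TSS, who define $c_{\mathcal A}(P)$ only up to $=_P$. Proposition 17 selects representatives for which Axiom 1 holds with exact equalities. ∎

## Appendix A. Exact Representatives

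Call a forest $G$ a *version* for $P\in\mathcal P_{\mathcal A}$ if:

- (V1) $G=_PF_\infty$ for one, and hence for every, adapted sequence;
- (V2) every node of $G$ is the union of an increasing sequence in $\mathcal A_P$;
- (V3) every pair of direct siblings of $G$ is a split of $P$.

Let $V(P)$ be the set of versions. It contains the limit forest of every adapted sequence, by the proof of Theorem 10. Its members are structured and have the same number of nodes, and $V(\alpha P)=V(P)$ for $\alpha>0$.

**Lemma 16.**

- (a) *In the setting of Lemma 14, $V(P)=\{G_1\cup\dots\cup G_k: G_i\in V(P_i)\}$.*
- (b) *In the setting of Lemma 15, $\{A\}\cup G^\circ\in V(P^+)$ for all $G\in V(P)$. Every $H\in V(P^+)$ satisfies $H^\circ=G^\circ$ for some $G\in V(P)$.*

**Proof of Lemma 16.** *(a).* By (3), a set as in (V2) lies in exactly one $S_i$. Inside $S_i$, the measures $P$ and $P_i$ have the same null sets, the same sets as in (V2), and the same splits. Two sets as in (V2) in different $S_i$ always form a split: the base measures involved are apart by (3), and halving them makes them strictly apart. Since $\bigcup_iF_\infty^i$ is a limit forest for $P$, the three conditions can therefore be checked in each $S_i$ separately.

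*(b).* Let $\mathfrak b\in\mathcal Q_P$ have support $B$, write $\mathfrak a|_B=t\mathfrak b$, and let $0<\theta<1$. If $\mathfrak b\le\theta P$, then $\mathfrak b^+\le\frac{1+t}{1/\theta+t}P^+$. If $\mathfrak b^+\le\theta P^+$, then $\mathfrak b\le\theta P$. Together with (4), this shows that $P$ and $P^+$ have the same splits. The first assertion now follows from Lemma 15, (5), and $\mathcal A_P\cup\{A\}\subset\mathcal A_{P^+}$.

Let $H\in V(P^+)$. Since $P\le P^+$, the family $H^\circ$ agrees with $F_\infty^\circ$ up to $P$-null sets. Its sibling pairs are splits of $P$, so its nodes satisfy (V2) for $P$. If $F_\infty$ is not a tree, take $G:=H^\circ$. Otherwise $\mathcal A_P$ is directed by Theorem 10(b). The root of $F_\infty$ and the nodes of $H^\circ$ are made up of countably many members of $\mathcal A_P$, so they all lie in the union $R$ of one increasing sequence in $\mathcal A_P$. Take $G:=\{R\}\cup H^\circ$. ∎

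**Proposition 17.** *One can choose $c_{\mathcal A}(P)\in V(P)$ for all $P\in\mathcal P_{\mathcal A}$ so that Axiom 1 holds exactly.*

**Proof of Proposition 17.** Well-order $\bar{\mathcal A}$ so that the members of $\mathcal A$ come first. Label a node $C$ of a forest by $(j,C)$, where $j$ is the number of nodes contained in $C$, and order the labels lexicographically. Compare forests of equal size lexicographically by their increasing lists of labels. This is a well-order, in which $G$ precedes $H$ exactly if the least label occurring in only one of them occurs in $G$. Put $c_{\mathcal A}(P):=\min V(P)$.

Scale invariance is clear. In Lemma 16(a), replacing one $G_i$ by an earlier version makes the union earlier. This proves Axiom 1(b).

The root of a tree carries its largest label. Hence $c_{\mathcal A}(P)^\circ$ is the first of the families $G^\circ$ with $G\in V(P)$, and Lemma 16(b) gives $c_{\mathcal A}(P^+)^\circ=c_{\mathcal A}(P)^\circ$. Since $\{A\}\cup c_{\mathcal A}(P)^\circ$ is a version for $P^+$, the root of $c_{\mathcal A}(P^+)$ does not come after $A$. It therefore belongs to $\mathcal A$ and is closed. It has full measure and lies in $\operatorname{supp}P^+=A$ by (V2), so it equals $A$. This proves Axiom 1(c). The same argument, applied to the version $\{A\}$ for $Q_A$, gives $c_{\mathcal A}(Q_A)=\{A\}$. ∎
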